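# From the Zero Level to Every Level: Sample Size Bounds for Uncertain Optimization Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study randomized optimization problems in which a fraction ρ of the sampled constraints may be violated. Alamo, Tempo and Camacho bounded the sample size needed for accuracy ϵ under the assumption of finite VC-dimension. We replace this assumption with one that is also necessary: a bound of their form holds for the optimal solutions at every level if and only if it holds at level zero. The sample size we obtain is, up to a constant, $((\rho+\epsilon)/\epsilon)^2$ times the zero level bound for accuracy $\rho+\epsilon$. No convexity or dimension is assumed, and no logarithmic factor is lost. When the zero level bound has the sharp exponent, we also obtain the best possible leading constant.**

***Index Terms*—Chance constraints, non-convex optimization, randomized algorithms, sample complexity.**

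## I. Introduction

Design under uncertainty often calls for a parameter $\theta\in\Theta$ of small cost $J(\theta)$ that satisfies a constraint $g(\theta,w)=0$ for most values of a random $w\in\mathcal W$, where $g$ is binary. A common strategy draws $N$ samples and solves

$$\min_{\theta\in\Theta}J(\theta)\quad\text{subject to}\quad \frac1N\sum_{i=1}^N g(\theta,w_i)\le\rho. \tag{1}$$

Write $\bar\rho=\rho+\epsilon$. The main result of Alamo, Tempo and Camacho [1, Theorem 7] assumes that $g$ has VC-dimension at most $d$ and that

$$N\ge\frac{5\bar\rho}{\epsilon^2}\Big(\ln\frac4\delta+d\ln\frac{40\bar\rho}{\epsilon^2}\Big). \tag{2}$$

It concludes that, with probability at least $1-\delta$, no feasible point of (1) has a probability of violation more than $\epsilon$ above its empirical mean.

For finite VC-dimension, the best order is known. Li, Long and Srinivasan [13], extending work of Talagrand [15], showed that $\ln(\bar\rho/\epsilon^2)$ can be replaced with a term of order $\ln(1/\bar\rho)$. For $\rho=0$, the leading constant was found by Komlós, Pach and Woeginger [12].

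Optimal solutions can be reliable even when the VC-dimension is infinite. At level zero, this is known for convex problems [6], for finite unions of them [14], and for stable compression schemes [4]. For positive levels, the convex discarding bounds [5], [7] allow arbitrary removal rules but multiply the dimension by a factor of order $\ln(e\bar\rho/\epsilon)$. The non-convex theory of [10] certifies a solution after it has been computed. In learning theory, general reductions from the noisy to the noiseless case exist [9], [11], but they construct a new algorithm and do not concern the solution of (1).

### A. Example: Convex and Non-Convex Constraints Together

Let $\theta=(x,y)$, with $x$ in the closed unit disc and $y\in[0,1]$. Let $J=x_1+y$, with ties broken lexicographically. Each $w$ requires $x$ to lie in a closed convex set and $y$ to avoid an open interval.

The VC-dimension is infinite, because a convex set can cut out any subset of finitely many points on the circle. The number of constraints needed to determine the optimum is also unbounded, as a chain of overlapping intervals shows. At level zero the problem splits into two easy ones. At a positive level it does not, since $x$ and $y$ share the discarded samples. ■

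The main contribution of this paper is to show that a zero level bound is all that is needed, for this problem and for any other (Theorem 1). The transfer to positive levels loses nothing to first order when the zero level exponent is sharp (Theorems 2 and 3). To our knowledge, no such transfer was previously available.

## II. The Randomized Strategy

Let $\mu$ be the probability measure on $\mathcal W$, and let $\mathrm w=(w_1,\dots,w_N)$ be i.i.d. with law $\mu$. Throughout, $\epsilon,\delta\in(0,1)$ and $\rho\in[0,1)$. As usual in this subject, the events and solution maps considered are assumed measurable.

### A. Violation and Zero Level Solutions

Define

$$A_\theta=\{w:g(\theta,w)=1\},\qquad E_g(\theta)=\mu(A_\theta),\qquad \hat E_g(\theta,\mathrm w)=\frac1N\sum_{i=1}^N g(\theta,w_i).$$

Ties in the cost are broken by a fixed rule. This gives a total order $\prec$ on $\Theta$ in which cheaper designs come first.

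*Assumption 1:* For every finite $T\subset\mathcal W$, the set of designs satisfying all constraints in $T$ is empty or has a first element $\theta^*(T)$.

To represent infeasibility, we append to $\Theta$ a last element whose violation set is empty. Then $\theta^*(T)$ always exists, and we write $A(T)=A_{\theta^*(T)}$. If $T\subseteq T'$, then

$$\theta^*(T)\preceq\theta^*(T'),\quad\text{with equality if }\theta^*(T)\text{ satisfies }T'. \tag{3}$$

### B. Efficient Designs

*Definition 1 (Efficiency):* Given $\xi\ge0$, a design $\theta$ is $\xi$-efficient for $\mathrm w$ if

i) $\theta=\theta^*(T)$, where $T$ is the set of samples that $\theta$ satisfies;

ii) $\hat E_g(\theta',\mathrm w)\ge\hat E_g(\theta,\mathrm w)-\xi$ for every $\theta'\prec\theta$.

The optimal solution of (1), at any level, is $0$-efficient. A positive $\xi$ allows suboptimal discarding. Indeed, suppose that the zero level solution for some retained samples is feasible for (1) and is no worse than the optimum at level $\rho-\xi$. Then it is $\xi$-efficient.

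## III. Probability of Failure and Zero Level Bounds

In [1], $p_g(N,\epsilon,\rho)$ denotes the probability that some $\theta\in\Theta$ satisfies

$$\hat E_g(\theta,\mathrm w)\le\rho\quad\text{and}\quad E_g(\theta)>\hat E_g(\theta,\mathrm w)+\epsilon. \tag{4}$$

Distribution-free control of $p_g$ requires finite VC-dimension. We therefore take the cost into account.

*Definition 2 (Probability of Efficient Failure):* We denote by $p^*(N,\epsilon,\rho,\xi)$ the probability that some $\xi$-efficient design satisfies (4).

Bounds on $p^*$ contain bounds on $p_g$ as the special case $J=-E_g$; see Section VI-A.

*Definition 3 (Zero Level Bound):* Let $a\ge1$, $K\ge1$ and $d\ge0$. The problem has the zero level bound $(a,K,d)$ if, for every probability measure $\nu$ on $\mathcal W$, every $m\ge0$ and every $\eta\in(0,1)$,

$$\Pr\nolimits_{\nu^m}\{\nu(A(w_1,\dots,w_m))>\eta\}\le K\eta^{-d}e^{-m\eta/a}. \tag{5}$$

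Equivalently, $(a/\eta)(\ln(K/\delta)+d\ln(1/\eta))$ samples suffice at level zero. The number $d$ need not be a dimension, and it may be zero.

## IV. Some Results From Probability and Learning Theory

We use the chain rule for the relative entropy $\mathrm{KL}$, and the variational inequality [16]

$$\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f. \tag{6}$$

We also use Sauer's lemma [17]: a family of VC-dimension at most $d$ cuts out at most $\sum_{i\le d}\binom ni$ subsets of $n$ points. Finally, a Poisson variable with integer mean $m$ is at most $m$ with probability at least $1/2$.

## V. Sample Size Bounds for Every Level

Given a zero level bound $(a,K,d)$, set

$$B_0=\ln\frac{eK}{\delta}+d\ln\frac6{\bar\rho}.$$

The following theorem is the main result.

**Theorem 1:** For every $a\ge1$ there is a constant $C$, depending only on $a$, with the following property. If the problem has the zero level bound $(a,K,d)$, then, for every $\mu$, we have $p^*(N,\epsilon,\rho,\epsilon/C)\le\delta$ provided that

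$$N\ge\frac{C\bar\rho}{\epsilon^2}\Big(\ln\frac{eK}{\delta}+d\ln\frac6{\bar\rho}\Big). \tag{7}$$

*Proof:* See Appendices I and II.

The proof reveals the satisfied samples gradually and solves the zero level problem on those revealed. By efficiency, these solutions violate almost the same samples as the design under study. Hence they predict which samples will not be revealed, and later stages disclose little information.

Several ingredients are borrowed. Random subproblems go back to Clarkson and Shor [8], summation over discarded sets is used in [7], and information-theoretic chaining appears in [3]. Chaining over approximations produced by learning rules is used in [2], under a dimension assumption.

**Corollary 1:** A problem has a zero level bound if and only if there are $a',K'\ge1$ and $d'\ge0$ such that, for all $\mu,\epsilon,\delta,\rho$, we have $p^*(N,\epsilon,\rho,0)\le\delta$ whenever

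$$N\ge\frac{a'\bar\rho}{\epsilon^2}\Big(\ln\frac{K'}\delta+d'\ln\frac{\bar\rho}{\epsilon^2}\Big).$$

*Proof:* One direction follows from Theorem 1 and $1/\bar\rho\le\bar\rho/\epsilon^2$. For the other, take $\rho=0$, $\epsilon=\eta$ and $\delta=K'\eta^{-d'}e^{-m\eta/a'}$. If this number is at least one, (5) is trivial. ■

To describe the leading constant, let $\tau=\epsilon/\bar\rho$ and introduce the Chernoff exponent

$$\kappa=\epsilon+\rho\ln\frac\rho{\bar\rho}=\bar\rho\,\varphi(\tau),\qquad \varphi(\tau)=\sum_{l\ge2}\frac{\tau^l}{l(l-1)}.$$

Thus $\epsilon^2/(2\bar\rho)\le\kappa\le\epsilon^2/\bar\rho$, and $\kappa=\epsilon$ when $\rho=0$.

**Theorem 2:** For every $\gamma>0$ there is $c>0$ with the following property. Suppose that the problem has the zero level bound $(a,K,d)$, and that $a\le1+c$, $\bar\rho\le c$ and $B_0\ge1/c$. Then, for every $\mu$, we have $p^*(N,\epsilon,\rho,0)\le\delta$ provided that

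$$N\ge(1+\gamma)B_0/\kappa.$$

*Proof:* See Appendix III.

No relation between $\epsilon$ and $\rho$ is required. The factor $1/\kappa$ cannot be lowered.

**Theorem 3:** For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $K$ be a positive integer, $\delta\le1/2$, $\bar\rho\le c$ and $\ln(K/\delta)\ge1/c$. Then there are a problem with the zero level bound $(1,K,0)$ and a measure $\mu$ such that $p^*(N,\epsilon,\rho,0)>\delta$ for $N=\lfloor(1-\gamma)\ln(K/\delta)/\kappa\rfloor$.

*Proof:* See Appendix IV.

*Remark 1:* We have not computed the constants $C$ and $c$. For finite VC-dimension and moderate parameter values, (2) may be numerically smaller than (7). The gains are the weaker hypothesis, the order of the bound and its leading term.

## VI. Sample Size Bounds for Particular Problems

### A. Finite VC-Dimension

We first show that the results above contain the theorem of [1], up to the constant. The next lemma is a version of the bound in [12].

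**Lemma 1:** If $\mathrm{VC}_g\le d$, then the problem has the zero level bound $(1/(1-\beta),\,2\beta^{-d},\,d)$ for every $\beta\in(0,1)$.

*Proof:* Let $\pi$ be the probability that $m$ samples miss some $A_\theta$ with $\nu(A_\theta)>\eta$. Take two independent Poisson processes of intensity $m\nu$. With probability at least $(\pi/2)e^{-m(1-\eta)}$, some $A_\theta$ misses the first and contains the second.

Given that their superposition has $n$ points, Sauer's lemma bounds the probability of this event by $2^{-n}\sum_{i\le d}\binom ni$. The mean of this quantity is $e^{-m}\sum_{i\le d}m^i/i!$. Hence

$$\pi\le2e^{-m\eta}\sum_{i\le d}m^i/i!\le2(\beta\eta)^{-d}e^{-(1-\beta)m\eta}.\qquad■$$

**Corollary 2:** Let $\mathrm{VC}_g\le d$ with $d\ge1$. For an absolute constant $C'$, we have $p_g(N,\epsilon,\rho)\le\delta$ if $N\ge C'\bar\rho\epsilon^{-2}(\ln(1/\delta)+d\ln(6/\bar\rho))$. As $\bar\rho\to0$, uniformly in the other parameters, it suffices that

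$$N\ge\frac{1+o(1)}{\kappa}\Big(\ln\frac1\delta+d\ln\frac1{\bar\rho}\Big).$$

*Proof:* Suppose first that $\mu$ has finite support. Restrict $\mathcal W$ to the support, keep one design for each violation set, and take $J=-E_g$. If $\theta$ satisfies (4), so does the first design whose empirical mean is at most that of $\theta$. That design is $0$-efficient, so $p_g=p^*$. Now apply Lemma 1 with Theorem 1 ($\beta=1/2$) or Theorem 2 ($\beta$ small).

For general $\mu$, apply this case to the empirical measure $\mu_M$ of $M$ samples. As $M\to\infty$, the $N$ resampled indices are distinct with probability tending to one. Moreover, if $w_1,\dots,w_N$ and $\theta$ satisfy (4) for $\mu$, then almost surely they satisfy it for $\mu_M$ when $M$ is large. Fatou's lemma completes the proof. ■

The first claim recovers the order of [13]. The second replaces the factor 5 in (2) with a factor between 1 and 2.

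### B. Problems With Few Stationary Points

**Corollary 3:** Suppose that each finite $T\subset\mathcal W$ has a list $\mathcal K(T)$ of at most $M$ designs. Suppose also that each feasible $T$ has a subset $T_0$ of size at most $s$ such that $\theta^*(T)\in\mathcal K(T')$ whenever $T_0\subseteq T'\subseteq T$. Then, for an absolute constant $C'$, we have $p^*(N,\epsilon,\rho,\epsilon/C')\le\delta$ if

$$N\ge\frac{C'\bar\rho}{\epsilon^2}\Big(s+\ln\frac{eM}\delta\Big). \tag{8}$$

*Proof:* Place each of $m$ samples in $T'$ independently with probability $1/2$. With probability at least $2^{-s}$, the list $\mathcal K(T')$ contains the optimum. Given $T'$, a listed design with violation above $\eta$ satisfies each remaining sample with probability at most $1-\eta$. Thus the left side of (5) is at most $2^sM(1-\eta/2)^m$. Apply Theorem 1 with $(2,2^sM,0)$. ■

Consider a problem in $n_\theta$ variables with differentiable cost and differentiable inequality constraints. Suppose that, for every feasible zero level problem, the optimum is a Karush–Kuhn–Tucker point and there are at most $M$ such points. Take these points as the list. By Carathéodory's theorem, at most $n_\theta$ multipliers need to be nonzero, so (8) holds with $s=n_\theta$. Non-convexity then costs only the additive term $\ln M$, whatever the VC-dimension.

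The case $M=1$ covers every problem whose optimum is determined by at most $s$ constraints.

### C. The Example Revisited

In Section I-A, Helly's theorem shows that the zero level solution in $x$ is determined by two constraints. The proof of Corollary 3 therefore gives it a zero level bound. The constraint on $y$ has VC-dimension at most two, so Lemma 1 applies to it.

A union bound with accuracies $\eta/2$ gives (5) for the joint problem, with absolute constants. By Theorem 1, $O(\bar\rho\epsilon^{-2}\ln(6/(\bar\rho\delta)))$ samples suffice at every level.

## VII. Conclusion

For optimal and nearly optimal solutions of (1), sample size bounds at positive levels follow from bounds at level zero. This holds without structural assumptions, and the transfer is asymptotically exact when the zero level exponent is sharp. A small explicit value for the constant in (7) remains to be found.

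## Appendix I: Consequences of a Zero Level Bound

Assume (5). Fix $N$ and $B\ge B_0$, and put $G(M)=B+d\ln(1+M/B)$. Since $\bar\rho<2$, we have $d\le B$ and $d\ln(2/\bar\rho)\le B$. Hence

$$G(M)\le B\big(2+\ln(1+M\bar\rho/B)\big). \tag{9}$$

**Lemma 2:** Let $\Pi$ be a Poisson process whose intensity $\Lambda$ has mass at most $M$. Then $Z=\Lambda(A(\Pi))/(2a)$ satisfies $\mathbb EZ\le2G(M)$ and $\mathbb Ee^{Z/2}\le2e^{G(M)/2}$.

*Proof:* We may assume that the mass equals $M>0$. Let $u\ge B$ and $\eta=2au/M<1$. Averaging (5) over the number of points gives

$$\Pr\{Z>u\}\le K\eta^{-d}e^{-M(1-e^{-\eta/a})}\le K(M/B)^de^{-u}\le e^{G(M)-u}.$$

The final bound is trivial if $u<B$ or $\eta\ge1$. So $Z$ is stochastically dominated by $G(M)$ plus a standard exponential variable, and both claims follow. ■

**Lemma 3:** From a list of at most $N$ points, select each entry independently with probability $t\le1/2$, obtaining $U$. The expected number of entries in $A(U)$ is at most $4aG(2tN)/t$.

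*Proof:* Give each entry the intensity $-\ln(1-t)\in[t,2t]$ and apply Lemma 2. ■

For a measure $\nu$ of mass at most one, a draw from $\nu$ is *blank* with probability $1-\nu(\mathcal W)$. A blank imposes no constraint.

**Lemma 4:** Let $T$ be a fixed set of at most $N$ points. Let $y_1,\dots,y_r$ be independent draws from $\nu$, where $0\le r\le N$, and let $V=\nu(A(T\cup\{y_1,\dots,y_r\}))$. Then

$$\mathbb Ee^{rV/(8a)}\le120\,a\,e^{2G(N)}.$$

*Proof:* Assume $r\ge1$. Let $\Lambda$ be $r\nu$ plus an atom of weight $s=\ln(1+N/B)$ at each point of $T$. Its mass is at most $N(1+s)$, and $G(N(1+s))\le B+2ds\le2G(N)$. All the added atoms occur with probability at least $(1+B/N)^{-N}\ge e^{-B}$.

Independently, the number of draws from $\nu$ is Poisson with mean $r$. For $0\le i\le l:=\lfloor\sqrt r\rfloor$, Stirling's bound shows that this number equals $r+i$ with probability at least $e^{-i^2/r}/(e\sqrt r)\ge e^{-2}/\sqrt r$. By (3), the last $i$ draws leave the solution unchanged with probability $(1-V)^i$. Since $(1-V)^l\le1/(1+lV)$,

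$$\sum_{i=0}^l(1-V)^i\ge\frac{l+1}{1+lV}\ge\frac{\sqrt r}{1+rV}.$$

Lemma 2 now gives

$$2e^{G(N)}\ge e^{-B-2}\,\mathbb E\frac{e^{rV/(4a)}}{1+rV}.$$

Finally, use $1+rV\le8ae^{rV/(8a)}$, $B\le G(N)$ and $16e^2<120$. ■

## Appendix II: Proof of Theorem 1

We write $\lesssim$ for inequality up to a factor depending only on $a$. Let $F$ be the event of Definition 2. In Steps 1–6 we assume that

$$\Pr(F)>\delta,\qquad B\ge B_0,\qquad X:=N\bar\rho/B\ge64,\qquad \sigma:=\xi N\le B\sqrt X.$$

*Step 1: Revealing the satisfied samples.* Draw $\mathrm w$ conditionally on $F$. By Definition 1 there are finitely many efficient designs. Select one satisfying (4) by a fixed rule, and call it $\hat\theta$. Put

$$A=A_{\hat\theta},\qquad R(S)=\#\{i:w_i\in S\},\qquad k=R(A)\le BX.$$

Give each index with $w_i\notin A$ an independent uniform time in $[0,1]$, and give the other indices infinite time. Call the resulting law $Q$. Expectations refer to $Q$ unless marked otherwise.

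Let $t_j=4^j/X$, and let $L$ be the largest integer with $t_L\le X^{-1/3}$. Then $t_L\le1/4$, $4^L\le X^{2/3}$ and $1/t_L\le4X^{1/3}$. For $0\le j\le L$, let $I_j$ be the set of indices with time at most $t_j$, and define

$$A_j=A(\{w_i:i\in I_j\}),\qquad n_j=N-|I_j|,\qquad R_j(S)=\#\{i\notin I_j:w_i\in S\}.$$

The data $\mathcal D_j$ at stage $j$ consist of $I_0,\dots,I_j$ and $(w_i)_{i\in I_j}$. No revealed sample lies in $A_j$, so $R_j(A_j)=R(A_j)$.

Under the reference law $P$, the samples are i.i.d. with law $\mu$ and all indices receive independent uniform times. Given $\mathcal D_j$, the unrevealed samples then have law $\mu^{n_j}$. The density of $(\mathrm w,I_0,\dots,I_j)$ under $Q$ with respect to $P$ equals $(1-t_j)^{-k}/\Pr(F)$ on its support.

Let $\Gamma_j$ be the relative entropy of the $Q$-law of $\mathcal D_j$ with respect to its $P$-law. Let $H_j$ be the conditional relative entropy of the unrevealed samples given $\mathcal D_j$. The chain rule yields

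$$\Gamma_j+H_j=\ln\frac1{\Pr(F)}+\mathbb Ek\,\ln\frac1{1-t_j}. \tag{10}$$

In particular, all these quantities are finite, and $H_0\le3B$.

*Step 2: Approximation on the sample.* Conditionally on $\mathrm w$, apply Lemma 3 to the satisfied samples. With (9), this gives

$$e_j:=\mathbb ER(A_j\setminus A)\lesssim(j+1)B/t_j=(j+1)4^{-j}BX. \tag{11}$$

By (3), the design defining $A_j$ precedes or equals $\hat\theta$. Efficiency therefore gives $R(A_j)\ge k-\sigma$. Writing $v_j=\mathbb ER(A_j)$, we obtain

$$\mathbb ER(A\setminus A_j)\le e_j+\sigma,\qquad \mathbb Ek-\sigma\le v_j\le BX+e_j\lesssim BX. \tag{12}$$

*Step 3: Sets known at stage $j$.* Let $S$ be a set determined by $\mathcal D_j$. Put $u=\mathbb E[n_j\mu(S)]$ and $v=\mathbb ER_j(S)$. Applying (6) conditionally to $\lambda R_j(S)$ gives $\lambda v-(e^\lambda-1)u\le H_j$ for every real $\lambda$. The supremum of the left side is

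$$v\ln(v/u)-v+u\ge\frac{(u-v)^2}{2\max\{u,v\}}.$$

Hence

$$-\sqrt{2vH_j}\le u-v\le\sqrt{2vH_j}+2H_j. \tag{13}$$

Given $\mathrm w$, the variable $|I_j|$ has mean and variance at most $t_jN$. The inequality $(x-b)_+\le x^2/(4b)$ then gives $\mathbb E(|I_j|-2t_jN)_+\le1/4$. Since $N=n_j+|I_j|$ and $t_j\le1/4$, every random variable $f\in[0,1]$ satisfies

$$\mathbb E[|I_j|f]\le4t_j\,\mathbb E[n_jf]+1. \tag{14}$$

Define $\Delta(S)=\mathbb E[N\mu(S)-R(S)]$ and $\bar v=\mathbb ER(S)$. Then $\Delta(S)=(u-v)+\mathbb E[|I_j|\mu(S)]-(\bar v-v)$. By (13) and (14),

$$|\Delta(S)|\le\sqrt{2\bar vH_j}+O(H_j+t_j\bar v+1)+(\bar v-v). \tag{15}$$

*Step 4: Growth of the information.* Let $j<L$ and $q=(t_{j+1}-t_j)/(1-t_j)\le4t_j\le1/4$. Let $Y$ count the indices in $I_{j+1}\setminus I_j$ whose samples lie in $A_j$. Under $Q$ we have $\mathbb EY=qe_j$. Under $P$, given $\mathcal D_j$, the variable $Y$ is binomial with parameters $n_j$ and $q\mu(A_j)$.

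Put $u_j=\mathbb E[n_j\mu(A_j)]$ and $z=4^{-j}$. Applying (6) conditionally to $Y\ln z$ gives

$$\Gamma_{j+1}-\Gamma_j\ge q(1-z)u_j-qe_j\ln(1/z).$$

The right side of (10) increases by $-\mathbb Ek\,\ln(1-q)\le(q+q^2)\mathbb Ek$. Also, (12) and (13) give

$$(1-z)u_j\ge\mathbb Ek-\sigma-zv_j-\sqrt{2v_jH_j}.$$

The terms $q\,\mathbb Ek$ cancel, leaving

$$\begin{aligned}H_{j+1}-H_j&\le q\Big(q\,\mathbb Ek+\sigma+zv_j+\sqrt{2v_jH_j}+e_j\ln\frac1z\Big)\\&\lesssim B(j+1)^2+t_j^2BX+t_j\sqrt{BXH_j}.\end{aligned}$$

Here we used $t_j\sigma\le B+t_j^2BX$. Summing, we find that $H=\max_{i\le j}H_i$ satisfies $H\lesssim B(j+1)^3+t_j^2BX+t_j\sqrt{BXH}$. Solving this quadratic inequality gives

$$H_j\lesssim B\big((j+1)^3+16^j/X\big)\lesssim BX^{1/3}. \tag{16}$$

*Step 5: Chaining.* For $1\le j\le L$, apply (15) to $A_j\setminus A_{j-1}$ and to $A_{j-1}\setminus A_j$. By (11) and (12), both sets have $\bar v\lesssim B(j4^{-j}X+\sqrt X)$. Thus (16) gives

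$$\bar vH_j\lesssim B^2\big(j^44^{-j}X+j4^j+X^{5/6}\big)\lesssim B^2\big(j^44^{-j}X+X^{5/6}\big).$$

The difference $\bar v-v$ is zero for the first set and at most $4t_{j-1}e_{j-1}\lesssim jB$ for the second. The other terms in (15) are $\lesssim BX^{1/3}$. Therefore

$$|\Delta(A_j)-\Delta(A_{j-1})|\lesssim B\big(j^22^{-j}\sqrt X+X^{5/12}\big). \tag{17}$$

*Step 6: The part of $A$ outside $A_L$.* The sets $A$ and $A_L$ are close on the sample. We must also show that $\mu(A\setminus A_L)$ is small.

Fix $\mathcal D_L$. Let $T$ be the set of revealed samples, and let $n=n_L$. Using independent coins, keep each unrevealed sample in $A_L$ with probability $1/X$, and otherwise replace it with a blank. Keep all samples outside $A_L$. Under $P$, this gives independent draws $y_1,\dots,y_n$ from

$$\nu=\mu|_{\mathcal W\setminus A_L}+X^{-1}\mu|_{A_L}.$$

For $D\subseteq\{1,\dots,n\}$, let $A^D=A(T\cup\{y_i:i\notin D\})$. With $x=1/(64a)$, define

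$$\Psi=\sum_Dx^{|D|}\,\mathbf 1\{y_i\in A^D\text{ for all }i\in D\}\exp\frac{(n-|D|)\,\nu(A^D)}{16a}.$$

The terms with $|D|=l$ have total $P$-expectation $\binom nl\mathbb E_P[(xV)^le^{rV/(16a)}]$, where $r=n-l$ and $V$ is as in Lemma 4. The negative binomial series gives

$$\binom{r+l}{l}(2xV)^l\le(1-2xV)^{-r-1}\le2e^{rV/(16a)}.$$

Multiplying by $2^{-l}$, summing and using Lemma 4, we get $\mathbb E_P[\Psi\mid\mathcal D_L]\le480\,a\,e^{2G(N)}$. Let $\bar\Psi$ be the average of $\Psi$ over the coins. By (6),

$$\mathbb E\ln\bar\Psi\le H_L+2G(N)+\ln(480a). \tag{18}$$

Under $Q$, consider the coin outcome that keeps, among the samples in $A_L$, exactly those outside $A$. Its probability is at least

$$X^{-R(A_L\setminus A)}(1-1/X)^k\ge X^{-R(A_L\setminus A)}e^{-2B}.$$

For this outcome, let $D$ index the samples in $A\setminus A_L$. The constraints defining $A^D$ are then exactly those satisfied by $\hat\theta$, so $A^D=A$ by Definition 1. Since $\nu(A)\ge\mu(A\setminus A_L)$,

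$$\ln\bar\Psi\ge\frac{n\mu(A\setminus A_L)-|D|}{16a}-|D|\ln(64a)-R(A_L\setminus A)\ln X-2B.$$

Take expectations and compare with (18). We have $\mathbb E|D|\le e_L+\sigma$, $e_L\lesssim BX^{1/3}\ln X$ and $G(N)\lesssim B\ln X$. Using also (14) and (16), we obtain

$$N\,\mathbb E\mu(A\setminus A_L)\lesssim\sigma+BX^{5/12}. \tag{19}$$

By (4),

$$N\epsilon\le\mathbb E[N\mu(A)-k]\le\Delta(A_L)+e_L+N\,\mathbb E\mu(A\setminus A_L).$$

Combining (17) and (19), for every $0\le i\le L$ we have

$$N\epsilon\le\Delta(A_i)+c_a\Big(\sigma+(i+1)^22^{-i}B\sqrt X+BX^{5/12}\ln X\Big), \tag{20}$$

where $c_a$ depends only on $a$.

*Step 7: Choice of the constant.* Let $C\ge64$, assume (7), and suppose that $\Pr(F)>\delta$ for $\xi=\epsilon/C$. Take $B=N\epsilon^2/(C\bar\rho)\ge B_0$. Then $X=C\bar\rho^2/\epsilon^2\ge64$ and $B\sqrt X=N\epsilon/\sqrt C\ge\sigma$, so Steps 1–6 apply.

By (12), (15) and $H_0\le3B$, we have $\Delta(A_0)\lesssim B\sqrt X$. Hence (20) gives $N\epsilon\lesssim N\epsilon/\sqrt C$. This is false once $C$ is large enough in terms of $a$. ■

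## Appendix III: Proof of Theorem 2

Suppose that the theorem fails for some $\gamma$. Then there is a sequence of instances with $\Pr(F)>\delta$ along which $a\to1$, $\bar\rho\to0$ and

$$B:=N\kappa/(1+\gamma)\ge B_0\to\infty.$$

In particular, $d=o(B)$. Put $X=N\bar\rho/B=(1+\gamma)/\varphi(\tau)$.

For fixed $\beta\in(0,1/2)$, let

$$G_\beta(m)=\beta B+\ln K+d\ln\Big(1+\frac m{\beta B}\Big).$$

Let $V_m$ be the probability of violation of the zero level solution for $m$ samples from $\mu$. Treating $u<\beta B$ and $u\ge\beta B$ separately, (5) gives $\Pr\{mV_m/a>u\}\le e^{G_\beta(m)-u}$. Consequently,

$$\mathbb E_Pe^{(1-\beta)mV_m/a}\le\beta^{-1}e^{G_\beta(m)}. \tag{21}$$

Moreover, since $d=o(B)$,

$$\ln(1/\delta)+G_\beta(m)\le(1+\beta+o(1))B\qquad\text{if }m=O(B/\bar\rho). \tag{22}$$

Passing to a subsequence, we are in one of two cases.

*Case 1: $\tau\ge\tau_0>0$.* Here $X$ is bounded. Take $\beta<\tau_0/2$ and $x=(1-\beta)(1-\tau)$. Put $A^D=A(\{w_i:i\notin D\})$ and

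$$\Psi=\sum_{|D|\le\rho N}x^{|D|}\,\mathbf 1\{w_i\in A^D\text{ for all }i\in D\}\,e^{(\tau-2\beta)N\mu(A^D)},$$

with the conventions $0^0=1$ and $0\ln0=0$. We have $\binom Nl(xV)^l\le(1-\beta)^le^{(1-\tau)NV}$. Eventually, $(1-2\beta)N\le(1-\beta)(N-l)/a$ for all $l\le\rho N$. So (21) gives $\mathbb E_P\Psi\le\beta^{-2}e^{G_\beta(N)}$.

On $F$, take for $D$ the indices violated by an efficient design satisfying (4). Since $\ln x+\tau\le0$,

$$\ln\Psi\ge N\big(\rho\ln x+(\tau-2\beta)\bar\rho\big)\ge N\kappa-4\beta BX.$$

Markov's inequality and (22) yield

$$\ln(\Pr(F)/\delta)\le(-\gamma+\beta+4\beta X+o(1))B.$$

For small $\beta$ this is negative, which is a contradiction.

*Case 2: $\tau\to0$.* Now $X\to\infty$, and Appendix II applies with $\sigma=0$. Its constants are absolute, since (5) eventually holds with $a=2$. Fix $i$ and write $t=t_i$. Then $t\,\mathbb Ek\le4^iB$ and $tN=4^iB/\bar\rho$.

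Apply (6) to $(1-\beta)|I_i|\mu(A_i)/a-G_\beta(|I_i|)$. By (21), and because $G_\beta$ is nondecreasing and concave,

$$\Gamma_i\ge\frac{1-\beta}a\,\mathbb E[|I_i|\mu(A_i)]-G_\beta(tN)-\ln\frac1\beta.$$

Given $\mathrm w$, the variable $|I_i|$ has mean at least $(1-\rho)tN$ and variance at most $tN$. The argument used for (14) gives

$$\mathbb E[|I_i|\mu(A_i)]\ge(1-\rho-\beta)\,tN\,\mathbb E\mu(A_i)-\frac1{4\beta}.$$

By (12), (13) and (16), $tN\,\mathbb E\mu(A_i)\ge tu_i\ge t\,\mathbb Ek-o(B)$. Substituting in (10) and using (22), we obtain

$$H_i\le(1+\beta+2\beta4^i+o(1))B.$$

Since $\beta$ is arbitrary, $\limsup H_i/B\le1$. Also, $v_i\le BX(1+O((i+1)4^{-i}))$. Therefore (15) and (20) give

$$\limsup\frac{N\epsilon}{B\sqrt X}\le\sqrt2+O\big((i+1)^22^{-i}\big).$$

Letting $i\to\infty$ bounds the left side by $\sqrt2$. However, $(N\epsilon)^2/(B^2X)=(1+\gamma)\tau^2/\varphi(\tau)\to2(1+\gamma)$, which is a contradiction. ■

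## Appendix IV: Proof of Theorem 3

Take $\Theta=\{1,\dots,K\}$, $\mathcal W=\{0,1\}^K$ and any cost. Let $g(\theta,w)$ be the coordinate of $w$ with index $\theta$. A union bound gives the zero level bound $(1,K,0)$.

Let the coordinates be independent Bernoulli variables with mean $p>\bar\rho$. Failure occurs whenever (1) has a feasible point in $\{1,\dots,K\}$. As $p\downarrow\bar\rho$, the probability of this event tends to $1-(1-b)^K$, where $b=\Pr\{\mathrm{Bin}(N,\bar\rho)\le\rho N\}$.

Fix a small $\beta>0$ and put $r=\max\{0,\rho-\beta\epsilon\}$. By Chebyshev's inequality,

$$\Pr\{\mathrm{Bin}(N,r)\le\rho N\}\ge1-\frac1{\beta^2N\kappa}=1-o(1)\qquad\text{as }c\to0.$$

The relative entropy between the two Bernoulli laws is

$$\int_r^{\bar\rho}\frac{x-r}{x(1-x)}\,dx\le\frac{\bar\rho\,\varphi(\min\{1,(1+\beta)\tau\})}{1-\bar\rho}\le(1+\gamma/2)\kappa$$

for small $\beta$ and $c$. This holds uniformly in $\tau$, because $\varphi(\tau)/\tau^2$ is positive and continuous on $[0,1]$.

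Apply (6) to $\ln(1/b)$ times the indicator that the count is at most $\rho N$. This gives

$$(1-o(1))\ln(1/b)\le(1+\gamma/2)N\kappa+\ln2\le(1-\gamma/2)\ln(K/\delta)+\ln2.$$

For small $c$, it follows that $b\ge2\delta/K$. Hence $1-(1-b)^K\ge1-e^{-2\delta}>\delta$. ■
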